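# Optimal robust estimation under arbitrary isotropic noise on the space of symmetric positive definite matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical methods on the space $\mathcal P_m$, of $m\times m$ symmetric positive definite matrices, must cope with very noisy observations and with false ones. This paper determines how accurately the centre of the data can be estimated when both are present. There are $N$ independent observations, with arbitrary unknown distributions which are isotropic about a common centre of determinant one. An adversary replaces $q$ of them.

First, it is shown that an error bound independent of the noise is possible if and only if $N\ge 2q+2$. For affine equivariant estimators, the condition is $N\ge 2q+3$. Second, the minimax error in Rao's distance is found up to universal constants, for all $m\ge2$, $N$, $q$ and all confidence levels of at least $7/8$. For $N\ge2$, $q\le N/4$ and fixed confidence, it has order $\sqrt{m/N}+q/(N\sqrt m)$. The lower bounds already hold for Riemannian Laplace distributions approaching their critical dispersion. In this limit, a proportion of outliers of order $m^{-1/2}+N^{-1/2}$ can move the Riemannian median arbitrarily far. The optimal estimator is randomised, and no efficient algorithm for computing it is claimed.

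## 1 Introduction

Samples of symmetric positive definite matrices arise in diffusion imaging, brain-computer interfaces and radar [1, 2, 3]. Their centre is usually estimated by the Fréchet mean, which is the maximum likelihood estimate for the Riemannian Gaussian distribution [4]. To obtain a more robust method, Hajri, Ilea, Said, Bombrun and Berthoumieu [5] introduced the Riemannian Laplace distribution $\mathcal L(\bar Y,\sigma)$. Its density with respect to the Riemannian volume is

$$\frac1{\zeta_m(\sigma)}\exp\left[-\frac{d(Y,\bar Y)}{\sigma}\right]\tag{1}$$

where $d$ is Rao's distance. The corresponding estimate is the Riemannian median. These authors were concerned with two sources of abnormal data, excessive noise and faulty measurements. They also noticed that (1) exists only when $\sigma$ is below a finite value $\sigma_m$.

Starting from this observation, the present paper finds how much noise and how many faulty measurements can be tolerated together. Call a random matrix $Y\in\mathcal P_m$ *isotropic about* $\bar Y$ if the law of $\bar Y^{-1/2}Y\bar Y^{-1/2}$ is invariant under orthogonal conjugation. Examples include Wishart, inverse Wishart, Riemannian Gaussian and Riemannian Laplace matrices. Isotropy does not distinguish $\bar Y$ from its multiples, so the centre is normalised by $\det\bar Y=1$.

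Let $Y_1,\dots,Y_N$ be independent and isotropic about $\bar Y$. Their laws may differ and need have no moments. An adversary inspects them and replaces at most $q$. For $m\ge2$, $\delta\le1/8$ and $N-2q\ge2$, the smallest error that can be guaranteed with probability $1-\delta$ will be shown to have the order of

$$r^*=\sqrt{\frac m{N-2q}}+\sqrt{\frac\Lambda m}+\frac\Lambda m,\qquad \Lambda=\log\frac1{1-4q^2/N^2}+\frac{\log(1/\delta)}{N-2q}\tag{2}$$

For $N-2q\le1$ it is infinite. No noise level appears in (2). This has no analogue for a location parameter in a vector space, where dilating the noise dilates the minimax error.

Earlier guarantees for the centre depend on the noise. The Riemannian median has breakdown point $1/2$ [6], but this notion keeps the uncorrupted data fixed. Median-of-means estimators have deviation bounds proportional to the standard deviation [7]. Root-$N$ rates, optimal up to logarithms, are known for fixed radial distributions without outliers [8].

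The closest distribution-free method is Tyler's estimator of scatter for elliptical vectors [9, 10], whose breakdown point is $1/m$ [11]. It has been extended to subspace-valued data [12, 13], and belongs to the theory of barycentres at infinity [14]. Minimax rates under contamination have been studied for vector observations, in [15] for scatter matrices and in [16] for Gaussian means near the breakdown point.

The remaining sections are arranged as follows.

Section 2 recalls the geometry of $\mathcal P_m$ and the Poisson kernel on the space of flags [17]. It proves a superadditivity property, which allows two candidate centres to be compared using only part of their relative spectrum.

Section 3 shows that any isotropic observation can be converted into a flag whose law depends only on $\bar Y$. The Laplace model reduces to this flag model as $\sigma\to\sigma_m$.

Section 4 states the main theorem and proves its upper bounds. The estimator is built from robust tests, in the tradition of [18, 19]. The main difficulty is that the parameter space grows exponentially. Reaching the exact threshold requires tests whose errors decay faster than this growth, in every dimension.

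Section 5 proves the lower bounds. Section 6 shows that the Riemannian median does not attain (2), even for Laplace data.

## 2 Riemannian geometry of $\mathcal P_m$ and the space of flags

This section fixes notation and gives the deterministic inequalities used later. Throughout, $m\ge2$, and $c,C$ are positive universal constants whose values may change. The Frobenius, trace and operator norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_{\rm op}$. The transpose is denoted by $\dagger$, and the orthogonal projector onto $E$ by $P_E$. The difference between the extreme eigenvalues of a symmetric matrix $H$ is $\operatorname{osc}H$.

Rao's distance $d(Y,Z)=\|\log(Y^{-1/2}ZY^{-1/2})\|$ is invariant under the affine transformations $Y\mapsto AYA^\dagger$. It satisfies

$$d(e^A,e^B)\ge\|A-B\|\tag{3}$$

for symmetric $A,B$. The matrices of determinant one form a Hadamard manifold $\mathcal S_m$ of dimension $n=(m-1)(m+2)/2$. Each nonempty bounded subset of $\mathcal S_m$ lies in a unique smallest closed ball, whose centre is called its circumcentre. For these facts, see [20, Chapters II.2 and II.10].

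A *flag* is a sequence of subspaces $\xi=(V_1\subset\dots\subset V_{m-1})$ of $\mathbb R^m$, with $\dim V_l=l$. It is represented by any $U\in{\rm SO}(m)$ whose first $l$ columns span $V_l$ for each $l$. Let $\nu$ be the unique orthogonally invariant probability measure on flags. For $Y\in\mathcal P_m$, let $\nu_Y$ be its image under $Y^{1/2}$. By polar decomposition, an invertible matrix $A$ maps $\nu_Y$ to $\nu_{AYA^\dagger}$.

Write $\det(M|V)$ for the determinant of the quadratic form $M$ in an orthonormal basis of $V$. For symmetric $H$, set

$$f_\xi(H)=\sum_{l=1}^{m-1}\log\det(e^H|V_l)-\frac{m-1}2\operatorname{tr}H$$

This is unchanged when a multiple of $I$ is added to $H$. The classical formula for the Poisson kernel [17, 21] reads

$$\frac{d\nu_{\exp(-H)}}{d\nu}(\xi)=e^{-f_\xi(H)}\tag{4}$$

Indeed, if $e^{H/2}$ stretches $V_a/V_{a-1}$ by the factor $x_a$, its Jacobian on the space of flags is $\prod_{a<b}x_b/x_a$, and $(x_1\cdots x_l)^2=\det(e^H|V_l)$.

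Let $\xi^\perp$ be the flag of orthogonal complements. A change of basis and Jacobi's identity for complementary minors give, respectively,

$$f_{e^{H/2}\xi}(A)=f_\xi(H+A)-f_\xi(H)\quad\text{if }AH=HA,\qquad f_\xi(-H)=f_{\xi^\perp}(H)\tag{5}$$

Define $\rho\in\mathbb R^m$ by $\rho_a=(m+1-2a)/2$, so that $|\rho|^2=m(m^2-1)/12$. The first two derivatives of $f_\xi$ at zero will be seen to be

$$X_\xi(H)=\sum_a\rho_a(U^\dagger HU)_{aa},\qquad Q_\xi(H)=\sum_{a<b}(b-a)(U^\dagger HU)_{ab}^2$$

Note that $0\le Q_\xi(H)\le m\|H\|^2/2$.

**Lemma 2.1.** *The following hold for every flag $\xi$ and all symmetric $A,B,H$.*

*(i) If $A$ and $H-A$ are diagonal with non-increasing entries, then $f_\xi(A)+f_{e^{H/2}\xi}(-A)\le0$.*

*(ii) If $A$ and $B$ commute, then $|f_\xi(A)-f_\xi(B)|\le\frac{m-1}2\|A-B\|_1$.*

*(iii) One has $0\le f_\xi(H)-X_\xi(H)\le m\|H\|^2/4$. If $\operatorname{osc}H\le1$, then*

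$$\tfrac13Q_\xi(H)\le f_\xi(H)-X_\xi(H)\le Q_\xi(H)\tag{6}$$

*Proof.* Fix a subspace $V$. Let $g(H)=\log\det(e^H|V)$, let $P$ be the projector onto $e^{H/2}V$, and put $P^\perp=I-P$. For diagonal $H,A,B$, differentiation gives $\partial_Ag=\operatorname{tr}(AP)$ and $\partial_BP=\frac12(P^\perp BP+PBP^\perp)$. Since $P_{ii}=\sum_jP_{ij}^2$,

$$\partial_A\partial_Bg=\operatorname{tr}(AP^\perp BP)=\frac12\sum_{i,j}(A_{ii}-A_{jj})(B_{ii}-B_{jj})P_{ij}^2$$

(i) For $B=H-A$, this mixed derivative is non-negative at every diagonal matrix. Integrating over the matrices $xA+yB$, with $0\le x,y\le1$, yields $f_\xi(H)\ge f_\xi(A)+f_\xi(H-A)$. Now apply (5).

(ii) If $M$ commutes with $H$, then $\partial_Mf_\xi(H)=X_{e^{H/2}\xi}(M)$. Its absolute value is at most $\max_a|\rho_a|\,\|M\|_1$. Integrate along the segment from $B$ to $A$.

(iii) Let $\phi(t)=f_\xi(tH)$. Then $\phi'(0)=X_\xi(H)$ and $\phi''(t)=Q_{e^{tH/2}\xi}(H)$, which proves the first claim. Next, write $H$ in blocks $H_{11},H_{21},H_{22}$ relative to $e^{tH/2}V$ and its complement. The second derivative of $g(tH)$ is $\|H_{21}\|^2$. The third is

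$$\operatorname{tr}(H_{21}^\dagger H_{22}H_{21})-\operatorname{tr}(H_{21}H_{11}H_{21}^\dagger)$$

Hence $|\phi'''|\le(\operatorname{osc}H)\,\phi''$. If $\operatorname{osc}H\le1$, it follows that $e^{-t}\phi''(0)\le\phi''(t)\le e^t\phi''(0)$ for $t\ge0$. Taylor's formula gives (6), since $e^{-1}\ge1/3$ and $e-2\le1$. □

Finally, let $\xi\sim\nu$ and $\operatorname{tr}H=0$. Then $X_\xi(H)$ has a symmetric law, because $X_{\xi^\perp}=-X_\xi$. Conjugation acts irreducibly on traceless symmetric matrices, so $\mathbb E[\operatorname{tr}(U^\dagger HUB)^2]=\|H\|^2\|B\|^2/n$ for every such $B$, where the square applies to the trace. As $\sum_{a<b}(b-a)=2|\rho|^2$, this gives

$$\mathbb E X_\xi(H)^2=\mathbb E Q_\xi(H)=\frac{|\rho|^2}n\|H\|^2\ge\frac m8\|H\|^2\tag{7}$$

## 3 Riemannian Laplace distribution at the critical dispersion

Paragraph 3.1 identifies the measures $\nu_{\bar Y}$ as limits of Laplace distributions. Paragraph 3.2 shows how to sample from $\nu_{\bar Y}$ without knowing $\bar Y$. Paragraph 3.3 gives the moment bound on which the exact threshold depends.

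### 3.1 The limit $\sigma\to\sigma_m$

If $Y\sim\mathcal L(I,\sigma)$, write $Y=U\operatorname{diag}(e^{\lambda_1},\dots,e^{\lambda_m})U^\dagger$ with $\lambda_1>\dots>\lambda_m$. By [5, Section 3.2], the flag $\xi$ of $U$ has law $\nu$ and is independent of $\lambda$. The density of $\lambda$ is proportional to

$$\exp\left(\langle\rho,\lambda\rangle-\frac{|\lambda|}\sigma\right)\prod_{a<b}\left(1-e^{\lambda_b-\lambda_a}\right)\tag{8}$$

Let $\mathcal K_\sigma$ be the Markov kernel which turns a flag into a matrix by attaching to it an independent $\lambda$ with this density. Thus $\mathcal K_\sigma\nu=\mathcal L(I,\sigma)$. The next statement is a statistical form of the Patterson–Sullivan construction (compare [22]).

**Proposition 3.1.** *One has $\sigma_m=1/|\rho|$. As $\sigma\uparrow\sigma_m$, $|\lambda|\to\infty$ and $\lambda/|\lambda|\to\rho/|\rho|$ in probability. Moreover, for each $\Sigma\in\mathcal S_m$, the total variation distance $\tau_\sigma(\Sigma)$ between $\mathcal L(\Sigma,\sigma)$ and $\mathcal K_\sigma\nu_\Sigma$ tends to zero.*

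*Proof.* The function (8) is integrable when $\sigma<1/|\rho|$. At $\sigma=1/|\rho|$, it is bounded below on the unit tube around the far part of the ray $\mathbb R_+\rho$. By monotone convergence, its integral tends to infinity as $\sigma\uparrow1/|\rho|$. Its integral over a ball, or outside an open cone containing $\rho$, stays bounded. This proves the first two assertions.

Let $\lambda'$ be the ordered logarithms of the eigenvalues of $Y^{1/2}\Sigma^{-1}Y^{1/2}$. All gaps $\lambda_l-\lambda_{l+1}$ tend to infinity in probability. Therefore the $l$-th exterior power of $Y^{1/2}$, divided by its largest eigenvalue, approaches the projector onto the line $\bigwedge^lV_l$. Consequently,

$$\sum_{a\le l}(\lambda'_a-\lambda_a)=\log\det(\Sigma^{-1}|V_l)+o_{\mathbb P}(1)$$

and the sum vanishes for $l=m$. Since $\rho_l-\rho_{l+1}=1$, summation by parts yields

$$\frac{d(Y,\Sigma)-d(Y,I)}\sigma=\langle\rho,\lambda'-\lambda\rangle+o_{\mathbb P}(1)=f_\xi(-\log\Sigma)+o_{\mathbb P}(1)$$

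By (1) and (4), the densities $p_1,p_2$ of $\mathcal L(\Sigma,\sigma)$ and $\mathcal K_\sigma\nu_\Sigma$ with respect to $\mathcal L(I,\sigma)$ differ by $o_{\mathbb P}(1)$. As $p_2$ is bounded independently of $\sigma$, one obtains $\tau_\sigma(\Sigma)=\mathbb E(p_2-p_1)_+\to0$. □

### 3.2 Sampling from $\nu_{\bar Y}$

The following is the mean value property of the Poisson kernel [17].

**Proposition 3.2.** *If $Y$ is isotropic about $\bar Y$, and $\eta\sim\nu$ is independent of $Y$, then $Y^{1/2}\eta\sim\nu_{\bar Y}$.*

*Proof.* Given $Y$, the flag $\bar Y^{-1/2}Y^{1/2}\eta$ has law $\nu_W$, where $W=\bar Y^{-1/2}Y\bar Y^{-1/2}$. By isotropy, its unconditional law is orthogonally invariant. This law is therefore $\nu$. □

### 3.3 Angles between a subspace and a random flag

Let $E$ be a subspace of dimension $k$, with $1\le k<m$, and put $n_k=k(m-k)$. If $\theta_{l,j}$ are the principal angles between $E$ and $V_l$, set

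$$D(E,\xi)=-\sum_{l=1}^{m-1}\ \sum_{j=1}^{\min(k,l)}\log\cos^2\theta_{l,j}$$

The factorisation in the next proof is a case of the Gindikin–Karpelevich formula [21, Chapter IV]. It is derived here directly.

**Lemma 3.3.** *If $\xi\sim\nu$ and $0\le\theta<1/2$, then $\mathbb E\,e^{\theta D(E,\xi)}\le(1-2\theta)^{-n_k}$.*

*Proof.* By invariance, take $\xi$ to be the standard flag and $E$ to be uniform. Put $p=m-k$. Then $E$ is the column span of $\binom{I_k}{G}$, where the $p\times k$ matrix $G$ has density proportional to $\det(I+G^\dagger G)^{-m/2}$.

Number the columns of $G$ from the right. Let $G^{ab}$ be the submatrix with rows $1,\dots,a$ and columns $1,\dots,b$. Put $\Delta_{a,b}=\det(I+(G^{ab})^\dagger G^{ab})$, with $\Delta_{a,b}=1$ when $ab=0$. For $l\ge k$, the product $\prod_j\cos^2\theta_{l,j}$ equals $\Delta_{l-k,k}/\Delta_{p,k}$. For $l<k$, it is a principal minor of $(I+G^\dagger G)^{-1}$, equal to $\Delta_{p,k-l}/\Delta_{p,k}$. Define

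$$y_{ab}=\frac{\Delta_{a,b}\Delta_{a-1,b-1}}{\Delta_{a-1,b}\Delta_{a,b-1}},\qquad\text{so that}\qquad\Delta_{a,b}=\prod_{a'\le a,\ b'\le b}y_{a'b'}$$

Counting the occurrences of each factor gives

$$e^{D}=\frac{\Delta_{p,k}^{m-1}}{\prod_{a<p}\Delta_{a,k}\prod_{b<k}\Delta_{p,b}}=\prod_{a,b}y_{ab}^{\,a+b-1}\tag{9}$$

Consider the symmetric matrix $M_{a,b}$ with diagonal blocks $I_a,-I_b$ and off-diagonal block $G^{ab}$. Its determinant is $(-1)^b\Delta_{a,b}$. The Schur complement of $M_{a-1,b-1}$ in $M_{a,b}$ therefore has the form

$$\begin{pmatrix}\alpha&G_{ab}-\gamma\\G_{ab}-\gamma&-\beta\end{pmatrix},\qquad\alpha=\prod_{b'<b}y_{ab'},\qquad\beta=\prod_{a'<a}y_{a'b}$$

where $\alpha,\beta,\gamma$ depend only on the entries of $G^{ab}$ other than $G_{ab}$. Taking determinants shows that $y_{ab}=1+w_{ab}^2$, with $w_{ab}=(G_{ab}-\gamma)/\sqrt{\alpha\beta}$.

The map $G\mapsto w$ is a triangular bijection, and $dG=\prod y_{ab}^{(m-a-b)/2}\,dw$. Hence the $w_{ab}$ are independent, with densities proportional to $(1+w_{ab}^2)^{-(a+b)/2}$. With $x=(a+b-1)/2$,

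$$\mathbb E\,y_{ab}^{\theta(a+b-1)}=\frac{B(\frac12,(1-2\theta)x)}{B(\frac12,x)}\le\frac1{1-2\theta}$$

because $xB(\frac12,x)=\int_0^1(1-z^{1/x})^{-1/2}dz$ increases with $x$. There are $n_k$ factors in (9). □

## 4 Estimation of $\bar Y$ in the presence of outliers

Paragraph 4.1 states the main theorem. Paragraph 4.2 defines a set of acceptable centres and bounds its diameter. Paragraph 4.3 shows that this set contains $\bar Y$ with high probability, which gives the upper bounds.

### 4.1 The minimax error

A *$q$-corruption* of $Y_1,\dots,Y_N$ is any random sequence $Z_1,\dots,Z_N$ in $\mathcal P_m$ such that $Z_i\ne Y_i$ for at most $q$ indices. It may depend on $\bar Y$ and on all the $Y_i$. An estimator $\hat Y\in\mathcal S_m$ is a measurable function of the $Z_i$ and of independent auxiliary randomness. It is *affine equivariant* if replacing every $Z_i$ by $AZ_iA^\dagger$, where $|\det A|=1$, changes its law to that of $A\hat YA^\dagger$.

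Let $R$ be the infimum of those $r$ for which some estimator satisfies

$$\mathbb P\big(d(\hat Y,\bar Y)>r\big)\le\delta\tag{10}$$

for all $\bar Y\in\mathcal S_m$, all independent $Y_i$ isotropic about $\bar Y$, and all $q$-corruptions. Define $R_\sigma$ in the same way, but with $Y_i\sim\mathcal L(\bar Y,\sigma)$ and $\sigma$ known. Put $R_{\mathcal L}=\liminf_{\sigma\uparrow\sigma_m}R_\sigma$, so that $R_{\mathcal L}\le R$.

**Theorem 4.1.** *Let $m\ge2$, $N\ge1$, $0\le q\le N$ and $0<\delta\le1/8$. Put $s=N-2q$.*

*(i) If $s\le1$, then $R_{\mathcal L}=R=\infty$.*

*(ii) If $s\ge2$, then $c\,r^*\le R_{\mathcal L}\le R\le C\,r^*$, where $r^*$ is given by (2).*

*(iii) If only affine equivariant estimators are allowed, the conclusion of (i) holds for $s\le2$, and that of (ii) holds for $s\ge3$.*

Write $\varepsilon=q/N$. When $s\ge2$, the definition of $\Lambda$ gives

$$\varepsilon\le\sqrt\Lambda,\qquad N/s\le2e^\Lambda,\qquad\log(1/\delta)\le s\Lambda\tag{11}$$

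### 4.2 The set of acceptable centres

Assume $s\ge3$, and let $K\ge1$ and $r_0>0$ be parameters. Two families of tests will be used. Each test is a function from flags to $[0,1]$, whose large values are evidence against the centre $I$.

The first family detects large gaps in the spectrum. For a subspace $E$ of dimension $1\le k<m$, set

$$L_E(\xi)=\chi\left(\frac12-\frac{f_\xi(t_kP_E)}{t_kn_k}\right),\qquad t_k=K\left(1+\frac\Lambda{n_k}\right),\qquad\chi(z)=\min\left\{1,\tfrac{10}9\left(z-\tfrac1{40}\right)_+\right\}$$

The second family detects moderate displacements. Let $\mathcal A$ be the possibly empty set of traceless symmetric $A$ with $\operatorname{osc}A\le1$ and $\|A\|=r_0$. For $A\in\mathcal A$, set

$$L_A(\xi)=\mathbf 1\{f_\xi(A)\le0\}$$

Given flags $\zeta_1,\dots,\zeta_N$, call $\Sigma\in\mathcal S_m$ *acceptable* if

$$\sum_{i=1}^NL(\Sigma^{-1/2}\zeta_i)<\frac N2\qquad\text{for every test }L\tag{12}$$

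Both families are invariant under the orthogonal group. Hence the acceptable set is affine equivariant.

**Proposition 4.2.** *For any flags $\zeta_1,\dots,\zeta_N$, the acceptable set has diameter at most $CK(r_0+\Lambda/m)$.*

*Proof.* By equivariance, consider two acceptable points $I$ and $e^{-H}$, where $H$ is traceless and diagonal with entries $h_1\ge\dots\ge h_m$. Write $\xi'=e^{H/2}\xi$. By (12), no pair of tests $L,L'$ can satisfy

$$L(\xi)+L'(\xi')\ge1\qquad\text{for all }\xi\tag{13}$$

For $k\le m/2$, put $k^+=k+\lfloor k/40\rfloor+1\le m$. The first claim is that

$$h_k-h_{k^+}<t_k\tag{14}$$

Suppose otherwise. Let $A$ be diagonal with entries $\min\{t_k,(h_i-h_{k^+})_+\}$, and let $E$ be spanned by the first $k$ coordinate vectors. Both $A$ and $H-A$ have non-increasing entries, and $\|A-t_kP_E\|_1\le t_kk/40$. Also $f_{\xi'}(-t_kP_E)=f_{\xi'}(t_kP_{E^\perp})$. Parts (i) and (ii) of Lemma 2.1 give

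$$f_\xi(t_kP_E)+f_{\xi'}(t_kP_{E^\perp})\le\frac{(m-1)t_kk}{40}\le\frac{t_kn_k}{20}$$

Since $n_{m-k}=n_k$ and $t_{m-k}=t_k$, the arguments of $\chi$ in $L_E(\xi)$ and $L_{E^\perp}(\xi')$ sum to at least $19/20$. These two tests then satisfy (13). This contradiction proves (14).

Next, let $\bar h$ be a median of the $h_i$, and let $a_i$ be $h_i-\bar h$ truncated to $[-\frac12,\frac12]$. Let $A_0$ be the traceless part of $\operatorname{diag}(a_i)$. If $\|A_0\|\ge r_0$, then $A=r_0A_0/\|A_0\|$ belongs to $\mathcal A$, and Lemma 2.1(i) shows that $L_A,L_{-A}$ satisfy (13). Thus $\|A_0\|<r_0$. Zero is a median of the $a_i$, and a mean lies within one standard deviation of any median. Hence $\sum a_i^2\le2r_0^2$.

Let $p$ be the number of indices with $h_i-\bar h>1/2$. Then $p\le m/2$ and $p\le8r_0^2$. Starting from $i\le p$, iterate $k\mapsto k^+$ until the index exceeds $p$. Each step multiplies it by at least $41/40$. Summing (14), and using $n_k\ge km/2$, gives

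$$h_i-\bar h-\frac12\le CK\left(\log\frac{ep}i+\frac\Lambda{mi}\right)$$

Since $\sum_{i\le p}\log^2(ep/i)\le5p$, these excesses have Euclidean norm at most $CK(r_0+\Lambda/m)$. Exchanging the two acceptable points gives the same bound for the excesses below $\bar h-1/2$. Finally, $d(I,e^{-H})=\|H\|\le\|H-\bar hI\|$, and the result follows. □

### 4.3 Acceptance of the true centre

In the next two lemmas, $s\ge3$ and $\xi_1,\dots,\xi_N$ are independent with law $\nu$.

**Lemma 4.3.** *If $K$ is a sufficiently large universal constant, then with probability at least $1-\delta/2$, one has $\sum_iL_E(\xi_i)<s/2$ for every $E$.*

*Proof.* Fix $k$ and write $t=t_k$. For $\dim E=k$,

$$\det(e^{tP_E}|V_l)=\prod_j\left(1+(e^t-1)\cos^2\theta_{l,j}\right)\ge e^{t\min(k,l)}\prod_j\cos^2\theta_{l,j}$$

Since $\sum_l\min(k,l)-(m-1)k/2=n_k/2$, this implies

$$\tfrac12tn_k-f_\xi(tP_E)\le D(E,\xi)\tag{15}$$

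By Szarek's theorem [23], for $0<x\le1$ the $k$-dimensional subspaces have an $x$-net for $\|P_E-P_F\|_{\rm op}$ with at most $(C_0/x)^{n_k}$ elements, where $C_0$ is universal. Take $x=e^{-t/2}$, and let $F$ be a net point within $x$ of $E$.

The inequality $|P_Fz|^2\le2|P_Ez|^2+2e^{-t}|z|^2$ gives $e^{tP_F}\le3e^{tP_E}$. Moreover, $e^{tP_F}-e^{tP_E}=(e^t-1)(P_F-P_E)$ has at most $k_*=\min(k,m-k)$ positive eigenvalues. Both properties survive restriction to $V_l$, so

$$\det(e^{tP_F}|V_l)\le3^{k_*}\det(e^{tP_E}|V_l)$$

As $(m-1)k_*\log3\le3n_k$, it follows that $f_\xi(tP_E)\ge f_\xi(tP_F)-3n_k$. Together with (15), applied to $F$, this yields

$$\tfrac9{10}tn_kL_E(\xi)\le W_F(\xi):=\left(D(F,\xi)+3n_k-\tfrac1{40}tn_k\right)_+$$

For $K\ge400$, Lemma 3.3 with $\theta=2/5$ and (11) give

$$\mathbb E\,e^{2W_F/5}\le1+5^{n_k}e^{6n_k/5-K(n_k+\Lambda)/100}\le1+e^{-1-\Lambda}\le1+\frac sN$$

Apply Markov's inequality to $\exp(\frac25\sum_iW_F(\xi_i))$ and sum over the net. The probability that the conclusion fails in dimension $k$ is at most

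$$\exp\left(n_k\log C_0+\tfrac12tn_k+s-\tfrac9{50}stn_k\right)$$

The assumption $s\ge3$ enters here, through $\frac9{50}s-\frac12\ge\frac s{75}$. The last expression is therefore at most

$$\exp\left(n_k\log C_0+s-\tfrac1{75}Ks(n_k+\Lambda)\right)\le\delta e^{-2n_k}$$

for large universal $K$, by (11). Summing over $k$, with $n_k\ge k$, completes the proof. □

The second lemma uses concentration on products of rotation groups. If $\Phi$ is $b$-Lipschitz on ${\rm SO}(m)^j$ for the distance $(\sum_i\|U_i-U_i'\|^2)^{1/2}$, then under Haar measure

$$\mathbb P(|\Phi-\mathbb E\Phi|\ge x)\le2e^{-cmx^2/b^2}\tag{16}$$

For $m\ge3$, see [24, Theorem 5.17]. For $m=2$, it follows from Gaussian concentration, since the uniform law on the circle is a Lipschitz image of a Gaussian law.

**Lemma 4.4.** *One can choose $0<r_0\le C(\sqrt{m/s}+\sqrt{\Lambda/m})$ so that, with probability at least $1-\delta/2$, one has $\sum_iL_A(\xi_i)<s/2$ for every $A\in\mathcal A$.*

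*Proof.* Put $u=r_0\sqrt m$ and $v=(m^2/s+\Lambda)^{1/2}$. It suffices to choose $u\le Cv$. Two cases are distinguished, according to the size of $v$.

*Small $v$.* Suppose $u\le1$, and let $A\in\mathcal A$. As a function of $U$, the variable $X=X_\xi(A)$ is $mr_0$-Lipschitz. By (16), $\mathbb EX^4\le Cu^4$. Symmetry, (7) and the Paley–Zygmund inequality give $\mathbb P(X\ge u/4)\ge c$.

Write $\phi(\xi)=f_\xi(A/3)$ and $\nu'=\nu_{\exp(-A/3)}$. By (4) and Lemma 2.1(iii),

$$\nu(\phi>0)-\nu'(\phi>0)=\mathbb E(1-e^{-\phi})_+\ge\mathbb E(1-e^{-X/3})_+\ge cu$$

The identities (5) show that $\nu'(\phi>0)=\nu(\phi<0)$. Also $\nu(\phi=0)=0$, since $\phi$ is a nonzero analytic function on ${\rm SO}(m)$. Therefore $\nu(\phi\le0)\le\frac12-c_1u$, with $c_1$ universal.

Let $B_A=\{\xi:X_\xi(A)+Q_\xi(A)/3\le0\}$. Applying (6) to $A$ and to $A/3$ gives

$$\{f_\xi(A)\le0\}\subset B_A\subset\{\phi\le0\}$$

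For each $\xi$, membership in $B_A$ is decided by one quadratic inequality in at most $m^2$ parameters. Such a class has Vapnik–Chervonenkis dimension at most $Cm^2$ [25, Theorem 2.2]. By the uniform law of large numbers [26, Theorem 8.3.23] and the bounded differences inequality, with probability at least $1-\delta/2$ all its empirical frequencies are within

$$C\sqrt{\frac{m^2+\log(1/\delta)}N}\le C_1v$$

of their probabilities. Put $K_1=(C_1+2)/c_1$. If $v\le1/K_1$, choose $u=K_1v$. Since $\varepsilon\le v$,

$$\frac1N\sum_iL_A(\xi_i)\le\frac12-2v<\frac12-\varepsilon=\frac s{2N}$$

*Large $v$.* Suppose $v>1/K_1$, and let $j=\lceil s/2\rceil$. By (11), $\log\binom Nj\le j(3+\Lambda)$. Thus

$$m^2+\log\binom Nj+\log\frac1\delta\le Cjv^2\tag{17}$$

For each set $J$ of $j$ indices, put $X_J=\sum_{i\in J}X_{\xi_i}$ and $S_J=(\sum_{i\in J}Q_{\xi_i})^{1/2}$.

For traceless $B$ of norm one, (16) gives $\mathbb P(|X_J(B)|\ge x)\le2e^{-cx^2/(jm)}$. Take a $\frac12$-net of this unit sphere with at most $5^{m^2}$ points. By linearity and (17), with probability at least $1-\delta/4$,

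$$|X_J(A)|\le C_2juv\qquad\text{for all }J\text{ and all }A\in\mathcal A\tag{18}$$

The function $S_J$ is a seminorm bounded by $\sqrt{jm}\,\|\cdot\|$. For $A\in\mathcal A$, this bound and (7) imply $\mathbb ES_J(A)\ge u\sqrt j/8$. Since $\|A\|_{\rm op}\le1$, the variable $S_J(A)$ is $2\sqrt m$-Lipschitz in the rotations. Hence

$$\mathbb P\left(S_J(A)\le u\sqrt j/16\right)\le2e^{-cju^2}$$

Take an $r_0/32$-net in $\mathcal A$ with at most $65^{m^2}$ points. If $u=K_2v$ with $K_2$ large, (17) shows that, with probability at least $1-\delta/4$, one has $S_J(A)\ge u\sqrt j/32$ for all $J$ and all $A\in\mathcal A$. By (6) and (18),

$$\sum_{i\in J}f_{\xi_i}(A)\ge\frac{ju^2}{3072}-C_2juv>0$$

after increasing $K_2$ if necessary. At most $j-1<s/2$ of the numbers $f_{\xi_i}(A)$ can therefore be non-positive. □

*Proof of the upper bounds in Theorem 4.1.* Suppose $s\ge3$, and fix $K$ and $r_0$ as in Lemmas 4.3 and 4.4. The estimator is defined by the following steps.

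1. Draw independent flags $\eta_1,\dots,\eta_N$ from $\nu$, and set $\zeta_i=Z_i^{1/2}\eta_i$.
2. Form the acceptable set (12).
3. Return its circumcentre. If it is empty, return $Z_1/(\det Z_1)^{1/m}$.

The tests are jointly upper semicontinuous in the flag and in their compact index sets. So (12) is an open condition, the circumcentre is determined by the acceptable points of a fixed countable dense set, and the estimator is measurable. It is affine equivariant because, given the data, $\zeta_i\sim\nu_{Z_i}$.

By Proposition 3.2, the flags $\xi_i=\bar Y^{-1/2}Y_i^{1/2}\eta_i$ are independent with law $\nu$. With probability at least $1-\delta$,

$$\sum_iL(\xi_i)<s/2\qquad\text{for every test }L\tag{19}$$

Corruption increases each sum by at most $q$, and $q+s/2=N/2$. Thus $\bar Y$ is acceptable, and Proposition 4.2 gives $d(\hat Y,\bar Y)\le Cr^*$.

If $s=2$, add a fixed flag $\zeta_{N+1}$ and use the construction for $N+1$ observations. The event (19) is invariant under a common rotation of all the flags. An independent Haar rotation turns $\xi_1,\dots,\xi_N,\bar Y^{-1/2}\zeta_{N+1}$ into independent uniform flags. The event therefore still has probability at least $1-\delta$. Since $r^*$ decreases when $N$ is replaced by $N+1$, the bound follows. □

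The last step gains one observation by giving up equivariance. It is a counterpart of the superiority of triangular over fully equivariant covariance estimators, found by James and Stein [27].

## 5 Lower bounds for Laplace distributions

Paragraph 5.1 reduces lower bounds to the construction of couplings of flags. Paragraph 5.2 gives these couplings and completes the proof of Theorem 4.1. The inequalities of Fano and of Bretagnolle and Huber are used as in [28, Chapter 2].

### 5.1 Reduction to flags

**Lemma 5.1.** *Let $(\Sigma,\xi_1,\dots,\xi_N)$ and $(\Sigma',\xi'_1,\dots,\xi'_N)$ be defined on one probability space, with $\Sigma,\Sigma'\in\mathcal S_m$. Assume that, given $\Sigma$, the $\xi_i$ are independent with law $\nu_\Sigma$, and likewise for the primed variables. If the event*

$$d(\Sigma,\Sigma')>2r\quad\text{and}\quad\#\{i:\xi_i\ne\xi_i'\}\le2q\tag{20}$$

*has probability greater than $2\delta$, then $R_{\mathcal L}\ge r$.*

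*Proof.* Apply $\mathcal K_\sigma$ to $\xi_i$ and $\xi_i'$, with the same eigenvalues for both, to obtain $Y_i$ and $Y_i'$. On (20), choose one sequence $Z=Z'$ differing from each of $Y,Y'$ in at most $q$ places. Elsewhere, put $Z=Y$ and $Z'=Y'$. For any estimator, the probability of (20) is at most

$$\mathbb P\big(d(\hat Y(Z),\Sigma)>r\big)+\mathbb P\big(d(\hat Y(Z'),\Sigma')>r\big)$$

Given $\Sigma$, the conditional law of $Z$ given $Y$ is a rule for $q$-corruption. The law of $Y$ is within $N\tau_\sigma(\Sigma)$ of that of a Laplace sample, in total variation. If $\hat Y$ satisfies (10) for dispersion $\sigma$, the displayed sum is thus at most $2\delta+N\,\mathbb E[\tau_\sigma(\Sigma)+\tau_\sigma(\Sigma')]$. By Proposition 3.1 and dominated convergence, this is impossible for all $\sigma$ close enough to $\sigma_m$. □

### 5.2 Construction of the couplings

Let ${\rm KL}$ denote Kullback–Leibler divergence. For traceless $H$, affine invariance, (4) and Lemma 2.1(iii) give

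$${\rm KL}(\nu_{\exp H}\|\nu)={\rm KL}(\nu\|\nu_{\exp(-H)})=\mathbb Ef_\xi(H)\le\frac m4\|H\|^2\tag{21}$$

The first two cases below use the following construction, with an integer $j\ge s$. Draw $\Sigma$ from a prior distribution, and draw $j$ flags from $\nu_\Sigma$. Given these flags, draw $\Sigma'$ independently from the posterior distribution. Use the $j$ flags in both samples, and complete the samples from $\nu_\Sigma$ and $\nu_{\Sigma'}$ respectively. They have the laws required in Lemma 5.1, and differ in at most $N-j\le2q$ places.

*The case $s\le1$.* Take $j=1$ and any $r>0$. With probability $1/2$, let $\Sigma=I$. Otherwise, let it be a Haar rotation of a fixed point at distance $3r$ from $I$. In both cases the shared flag has law $\nu$, so the posterior probability of $I$ is $1/2$. Hence $d(\Sigma,\Sigma')=3r$ with probability at least $1/2$. This proves (i).

*The term $\sqrt{m/s}$.* From now on $s\ge2$. Put $b=\sqrt{m/s}$. By comparison of volumes, there are at least $8^n$ traceless symmetric matrices of norm at most $b$ whose mutual distances exceed $b/8$. Take the uniform prior on their exponentials, and $j=s$. Fano's inequality and (21) give

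$$\mathbb P(\Sigma'=\Sigma)\le\frac{m^2/4+\log2}{n\log8}<\frac12$$

since $n\ge m^2/2\ge2$. By (3) and Lemma 5.1, $R_{\mathcal L}\ge b/16$.

*The terms containing $\Lambda$.* Given $\kappa>0$, choose $H=t(e_1e_1^\dagger-I/m)$ with $t>0$ and

$$\|H\|=\max\{\sqrt{\kappa/m},\ \kappa/m\}$$

Lemma 2.1(ii) gives $f_\xi(H)=f_\xi(te_1e_1^\dagger)\le(m-1)t/2\le m\|H\|/2$. Together with (21), this shows that ${\rm KL}(\nu\|\nu_{\exp(-H)})\le\kappa/2$. Take $\Sigma=I$ and $\Sigma'=e^{-H}$. Recall that total variation is at most $(1-e^{-\rm KL})^{1/2}\le1-\frac12e^{-\rm KL}$.

If $q\ge1$, let $\kappa=-\log(1-4\varepsilon^2)$. The two flag distributions are then within $2\varepsilon$ in total variation. Couple the $N$ pairs independently and maximally. The number of disagreements is dominated by a binomial variable with integer mean $2q$, which is also its median. So it is at most $2q$ with probability at least $1/2$.

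Next let $\kappa=\log(1/\delta)/(3s)$. The first $s$ flags of the two samples can be made to coincide with probability at least $\frac12e^{-s\kappa/2}=\frac12\delta^{1/6}>2\delta$.

In both cases, Lemma 5.1 gives $R_{\mathcal L}\ge\|H\|/3$. Combined with the preceding bound, this proves $R_{\mathcal L}\ge cr^*$, and hence (ii).

*Equivariant estimators with $s=2$.* Only this case of (iii) remains. Suppose an equivariant estimator satisfies (10) for dispersion $\sigma$. Apply it to a $q$-corrupted sample of size $N-1$ from $\mathcal L(\Sigma,\sigma)$, completed by an independent simulated observation from $\mathcal L(I,\sigma)$.

To evaluate its error, transform all the matrices by $Y\mapsto U\Sigma^{-1/2}Y\Sigma^{-1/2}U^\dagger$, with an independent Haar rotation $U$. By equivariance, the law of the error is unchanged. The $N-1$ uncorrupted matrices become independent samples from $\mathcal L(I,\sigma)$, independent of the last one. The last is a Haar rotation of a sample from $\mathcal L(\Sigma^{-1},\sigma)$. By Proposition 3.1, its law is within $\tau_\sigma(\Sigma^{-1})$ of $\mathcal K_\sigma\nu=\mathcal L(I,\sigma)$.

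This gives an estimator from $N-1=2q+1$ observations with failure probability at most $\delta+\tau_\sigma(\Sigma^{-1})$. In the proof of Lemma 5.1, the extra term also disappears by dominated convergence. The coupling for $s\le1$ therefore excludes every fixed $r$ once $\sigma$ is close enough to $\sigma_m$. Theorem 4.1 is proved. □

## 6 Application to the Riemannian median

By Theorem 4.1, almost half of the observations can be false while the error remains bounded over all Laplace distributions. The following proposition shows that the Riemannian median lacks this property when $m$ and $N$ are large. This is compatible with its breakdown point of $1/2$, which concerns fixed uncorrupted data.

**Proposition 6.1.** *Suppose $q<N$ and $q^2\ge2N+6N^2/m$. For every $r>0$, there exists $Z\in\mathcal S_m$ with $d(I,Z)=r$ and the following property, for all $\sigma$ close enough to $\sigma_m$. If the last $q$ members of a sample of size $N$ from $\mathcal L(I,\sigma)$ are replaced by $Z$, then the Riemannian median equals $Z$ with probability at least $1/2$.*

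*Proof.* Let $H=\sqrt{m/(m-1)}\,(e_1e_1^\dagger-I/m)$ and $Z=e^{rH}$. For $i\le N-q$, put $B_i=\log(Z^{-1/2}Y_iZ^{-1/2})$ and $W_i=B_i/\|B_i\|$. The law of $W_i$ is invariant under ${\rm O}(1)\times{\rm O}(m-1)$, so $\mathbb EW_i$ is a combination of $I$ and $H$.

By Proposition 3.1, the ordered spectrum of $W_i$ tends in probability to $\rho/|\rho|$. Hence $\operatorname{tr}\mathbb EW_i\to0$, and

$$\limsup_{\sigma\uparrow\sigma_m}\|\mathbb EW_i\|\le\sqrt{\frac m{m-1}}\,\frac{\rho_1}{|\rho|}=\sqrt{\frac3{m+1}}$$

For $\sigma$ close to $\sigma_m$, independence gives $\mathbb E\|\sum_iW_i\|^2\le N+3N^2/m\le q^2/2$. Thus $\|\sum_iW_i\|<q$ with probability at least $1/2$.

For $Y=Z^{1/2}e^BZ^{1/2}$, inequality (3) gives $d(Y,Y_i)\ge\|B_i-B\|\ge d(Z,Y_i)-\operatorname{tr}(W_iB)$. The sum of distances to the corrupted sample therefore exceeds its value at $Z$ by at least $(q-\|\sum_iW_i\|)\|B\|$. On the above event, $Z$ is its unique minimiser. □

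## 7 Conclusions

The finite critical dispersion of the Riemannian Laplace distribution reflects a general property of $\mathcal P_m$: isotropic noise, however large, cannot hide the normalised centre. This paper has measured that property in the presence of $q$ adversarial outliers. Exactly $2q+2$ observations are needed, or $2q+3$ under affine equivariance, and the optimal error is given by (2) up to universal constants. For $q\le N/4$, the contribution of the outliers has order $q/(N\sqrt m)$, so it decreases with the dimension.

These results require independent, isotropic uncorrupted observations, and do not concern the determinant of the centre. They describe the worst case over the noise, so smaller errors are possible for concentrated data. The estimator involves a continuum of tests, and the question of attaining (2) in polynomial time is left open.
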